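# A Critical Dimension for the Asymmetry of Optimal Variance Adaptation

Claude

*Autonomous unpublished manuscript*

DeWeese and Zador showed that an optimal estimator notices an increase in variance more readily than a decrease. We determine how far this principle extends in their two-state switching model, for signals with $n$ components whose joint density is log-concave and peaks at the origin. When switches are rare and $n\le3$, the principle holds for every such signal and every jump size, both for the first response and for the time taken to adapt. For each $n\ge4$, an explicit signal reverses both measures for small jumps. Large jumps restore the principle in all dimensions, and we find the sharp rare-switching thresholds for the ratio $r$ of standard deviations: the golden ratio for the first response, and the root $3.51\ldots$ of $r-1=2\log r$ for the adaptation time. In any fixed dimension, the question reduces to a one-parameter family of signals.

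## 1 Introduction

A sensory system that matches its gain to the contrast of its input must estimate that contrast as it changes. Retinal ganglion cells adapt sooner after contrast rises than after it falls (Smirnakis, Berry, Warland, Bialek, & Meister, 1997). DeWeese and Zador (1998) traced such behavior to the estimation problem itself: a rise produces outliers, while a fall produces samples that were plausible all along.

Their theorem concerns the first time step after a rare switch. It covers scalar signals with exponential tails when the standard deviation more than doubles, and they state other thresholds for other tails. They also argued that the shape of the distribution away from its tails matters little. Later work developed the inferential account of adaptation times and included coding constraints (Wark, Fairhall, & Rieke, 2009; Młynarski & Hermundstad, 2018; Conti & Mora, 2022).

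Detection delays are governed by relative entropy (Lorden, 1971; Tartakovsky & Veeravalli, 2005), so the issue is which of two relative entropies is larger. Nielsen (2019) studied when the two are equal in a scale family, as they are for the Cauchy density. Audenaert (2013) and Sason and Verdú (2016) bounded their difference and their ratio for general distributions. These bounds do not decide the direction of the asymmetry here. To our knowledge, its dependence on dimension has not been determined.

Here we consider log-concave signals, which include the gaussian and exponential examples of DeWeese and Zador. We allow several components, such as the pixels of a receptive field. We first define two measures of speed. We then give an example that reverses the asymmetry, together with lower bounds showing that no example can do so in fewer dimensions or for larger jumps. Proofs are in the appendix.

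## 2 General Framework

**2.1 Signals.** The estimator observes $s_i=\sigma_i y_i$, where the $y_i\in\mathbb R^n$ are independent with density $f$. The hidden scale switches between $\sigma_{low}=1$ and $\sigma_{high}=r>1$ with probability $x\in(0,1/2)$ per step. The estimator knows $f$, $r$, and $x$, and computes the causal posterior of $\sigma_i$.

We call $f$ *admissible* if $f=e^{-V}$ on $\mathbb R^n$, or on the nonnegative orthant, where $V$ is finite, continuous, convex, and smallest at the origin. The two likelihoods and the evidence for the higher scale are

$$p(s)=f(s),\qquad q(s)=r^{-n}f(s/r),\qquad Z=\log(q/p). \tag{2.1}$$

**2.2 Two Measures of Speed.** The first measure is that of DeWeese and Zador. It is the mean posterior probability of the new scale, one step after the estimator was certain of the old one. With $\eta=x/(1-x)$,

$$P_{up}=\int\frac{\eta q^2}{\eta q+p},\qquad P_{down}=\int\frac{\eta p^2}{\eta p+q}. \tag{2.2}$$

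For the second measure, start the estimator certain of the old scale, hold that scale for any number of steps, and then switch permanently. The *adaptation time*, $T_{up}$ or $T_{down}$, is the first step after the switch at which the trial-averaged posterior mean of $\sigma$ has covered half the jump. Define

$$K_{up}=\int q\log\frac qp,\qquad K_{down}=\int p\log\frac pq. \tag{2.3}$$

The classical delay law takes the following form.

**Lemma 1.** *In either direction, $T/\log(1/x)\to1/K$ as $x\to0$, uniformly in the holding time. Hence $T_{up}/T_{down}\to K_{down}/K_{up}$ for admissible $f$.*

The usual asymmetry thus corresponds to $P_{up}>P_{down}$ and $K_{up}>K_{down}$.

## 3 Examples and Bounds

**3.1 A Flat-Topped Signal.** Take a density that is constant on a ball and decays exponentially outside it:

$$f_{n,c}(y)\propto\exp[-(|y|-c)_+],\qquad y\in\mathbb R^n, \tag{3.1}$$

where $t_+=\max(t,0)$. It is admissible, has mean zero, and has moments of all orders. We write $f_n$ for the case $c=n$.

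**3.2 The Critical Dimension.** This signal reverses the asymmetry as soon as any admissible signal can.

**Theorem 1.**

*(a) Let $n\le3$ and $r>1$. Every admissible $f$ has $K_{up}>K_{down}$. There is also $x_0(r)>0$ such that every admissible $f$ has $P_{up}>P_{down}$ for $x<x_0(r)$.*

*(b) Let $n\ge4$. There is $r_n>1$ such that, for $1<r<r_n$, the signal $f_n$ has $K_{up}<K_{down}$, and has $P_{up}<P_{down}$ for every $x\in(0,1/2)$.*

Relative entropy adds over independent groups of components. An admissible signal can therefore reverse the rare-switching adaptation times only if it cannot be split into independent groups of at most three components.

**3.3 The Critical Jump Sizes.** Let $r_P=(1+\sqrt5)/2$, and let $r_T\approx3.513$ be the root above 1 of $r-1=2\log r$.

**Theorem 2.**

*(a) If $r\ge r_P$, every admissible $f$ in every dimension has $P_{up}>P_{down}$ for all sufficiently small $x$. If $1<r<r_P$ and $n$ is large enough, $f_n$ has $P_{up}<P_{down}$ for all sufficiently small $x$.*

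*(b) For every $r>1$ and every admissible $f$ in every dimension,*

$$\frac{K_{down}}{K_{up}}<\frac{\log r}{r-1-\log r}. \tag{3.2}$$

*For $f_n$, the left side converges to the right side as $n\to\infty$. In particular, $K_{up}>K_{down}$ holds for all admissible signals if and only if $r\ge r_T$.*

For $r_P\le r<r_T$ and large $n$, the two measures disagree on $f_n$: the first response favors increases, yet decreases are tracked sooner. The effect can be large. The table gives $\lim_{x\to0}T_{up}/T_{down}$, with the middle row obtained from equation A.10.

| Signal | $r=1.2$ | $r=1.5$ | $r=2$ | $r=2.5$ |
|---|---|---|---|---|
| Gaussian, any $n$ | 0.78 | 0.58 | 0.39 | 0.29 |
| $f_{100}$ | $>3.04$ | $>2.42$ | $>1.58$ | $>1.18$ |
| $f_n$, $n\to\infty$ | 10.3 | 4.29 | 2.26 | 1.57 |

**3.4 The Least Favorable Signal.** For each remaining pair $(n,r)$, only the family in equation 3.1 needs to be examined.

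**Theorem 3.** *Fix $n$ and $r>1$. The inequality $K_{up}>K_{down}$ holds for every admissible $f$ if and only if it holds for $f_{n,c}$ for every $c>0$. The same is true of $P_{up}>P_{down}$ at any fixed $x\in(0,1/2)$.*

Densities that are flat and then exponential also arise in the extremal entropy problems of Madiman, Nayar, and Tkocz (2018). Our functional couples a density to its dilate, and we treat it by a separate argument.

## 4 Discussion

**4.1 Main Result.** For admissible signals and rare two-state switching, the asymmetry holds for all signals and all jumps exactly when $n\le3$. It holds in all dimensions exactly when the jump reaches the relevant threshold of theorem 2. We have not treated diffusing priors. Nor have we decided whether the restriction $x<x_0(r)$ in theorem 1a can be removed.

**4.2 Intuition Behind the Main Result.** One sample gives at most $n\log r$ nats of evidence for a decrease, but it can give unlimited evidence for an increase. This is the outlier argument. Adaptation time, however, depends on average evidence. On a flat top, a sample delivers the full $n\log r$. Lemma 2 below shows that, in these units and with a suitable weighting of samples, the evidence for an increase stochastically dominates a universal variable $X_n$. Its mean square is $106/81$ for $n=3$ and $231/256$ for $n=4$. The reversal appears when this number falls below one.

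The tails are not responsible. Adding a small multiple of $|y|^2$ to $V$ gives $f_n$ gaussian tails and, by dominated convergence, preserves $K_{up}<K_{down}$ at a given $r$.

**4.3 Connection with Experiment.** A $10\times10$ checkerboard drawn from $f_{100}$ can be matched in mean and covariance by a gaussian one. The table shows that their optimal observers have opposite asymmetries, whereas a mechanism with a built-in preference for increases would favor increases for both. This prediction assumes that the observer has learned the stimulus distribution, and that $\log(1/x)$ is large compared with both relative entropies.

## Appendix: Proofs

**A.1 The Adaptation Time.** We prove lemma 1. Let $O_t$ be the posterior odds of the new scale $t$ steps after the switch, and let $\xi_t$ be the log-likelihood ratio of sample $t$ in its favor. Then

$$O_t=e^{\xi_t}R(O_{t-1}),\qquad R(O)=\frac{O+\eta}{1+\eta O}.$$

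The walk $S_t=\xi_1+\dots+\xi_t$ satisfies $S_t/t\to K\in(0,\infty]$ almost surely. Put $\ell=\log(1/\eta)$.

Before the switch, $E e^{\xi/2}=b:=\int\sqrt{pq}<1$. Since $R(O)\le O+\eta$, we have $E\sqrt{O_0/\eta}\le b/(1-b)$ for every holding time. After the switch,

$$O_t\le\eta e^{S_t}\Big(O_0/\eta+\sum_{j\ge0}e^{-S_j}\Big),$$

and the bracket is bounded in probability. If $\lambda K<1$, then $\max_{t\le\lambda\ell}O_t\to0$ in probability, so $T>\lambda\ell$ for small $x$.

Conversely, $R$ is increasing, so $R(O)\ge\eta$ and $R(O)\ge\min(O,\eta^{-1/2})/(1+\sqrt\eta)$. By induction,

$$O_t\ge(1+\sqrt\eta)^{-t}\min\Big\{\eta e^{S_t},\ \eta^{-1/2}\min_{1\le j<t}e^{S_t-S_j}\Big\}.$$

The inner minimum has the law of $\min_{1\le j<t}e^{S_j}$, which is at least $\inf_je^{S_j}>0$. If $\lambda K>1$, then $O_{\lceil\lambda\ell\rceil}\to\infty$ in probability, so $T\le\lceil\lambda\ell\rceil$ for small $x$. ∎

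**A.2 A Common Form for Both Asymmetries.** Put $\varepsilon=\log r$ and $a=n\varepsilon$. Since $f(s/r)\ge f(s)$, we have $Z\ge-a$. For an even function $\varphi$ that increases from $\varphi(0)=0$ on $[0,\infty)$, define

$$\Delta[\varphi]=\int(q-p)\varphi(Z).$$

The identities $q+p=(q-p)\coth(Z/2)$ and $\int(q-p)=0$ give

$$K_{up}-K_{down}=\Delta[\psi],\qquad\psi(z)=z\coth\frac z2-2=\sum_{k\ge1}\frac{4z^2}{z^2+4\pi^2k^2}. \tag{A.1}$$

Putting equation 2.2 over a common denominator gives

$$P_{up}-P_{down}=\eta\int(q-p)\frac{2\cosh Z+1+\eta}{2\eta\cosh Z+1+\eta^2}.$$

Subtracting the value of the fraction at $Z=0$, we obtain

$$P_{up}-P_{down}=x(1-x)^2(1-2x)\,\Delta[\varphi_x],\qquad\varphi_x(z)=\frac{4\sinh^2(z/2)}{1+4x(1-x)\sinh^2(z/2)}. \tag{A.2}$$

The direction $s/|s|$ has the same law under $p$ and $q$. Each quantity above is therefore an average over rays of the same quantity for the radial densities

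$$p(\rho)\propto\rho^{n-1}e^{-V(\rho)},\qquad q(\rho)=p(\rho/r)/r.$$

Here $V$ is convex, nondecreasing, and unbounded on $[0,\infty)$; we call such a function a *potential*. These are the log-concave densities of order $n$ of Bobkov and Madiman (2011). Integration by parts gives

$$E_p[\rho V'(\rho)]=n. \tag{A.3}$$

On a ray, $Z(\rho)=V(\rho)-V(\rho/r)-a$, so

$$\frac{Z(\rho)+a}{\rho}=\int_{1/r}^1V'(t\rho)\,dt\quad\text{is nondecreasing.} \tag{A.4}$$

Thus $Z$ rises from $-a$ to $\infty$, strictly wherever $Z>-a$. It has a unique zero, which we may place at $\rho=1$ by rescaling.

Let $D=\int(q-p)_+$, and let $\nu_+$ and $\nu_-$ be the probability measures with densities $(q-p)_+/D$ and $(p-q)_+/D$. Then

$$\Delta[\varphi]/D=E_{\nu_+}\varphi(Z)-E_{\nu_-}\varphi(Z)\ \ge\ E_{\nu_+}\varphi(Z)-\varphi(a). \tag{A.5}$$

**A.3 A Lower Bound on the Evidence for an Increase.** Define $X_n\ge0$ by

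$$\Pr(X_n>\tau)=[(1+\tau)e^{-\tau}]^n.$$

**Lemma 2.** *For every potential and every $r>1$, the law of $Z/a$ under $\nu_+$ stochastically dominates that of $X_n$. Consequently,*

$$\Delta[\varphi]/D\ge E\varphi(aX_n)-\varphi(a). \tag{A.6}$$

*Proof.* Set $u=\log\rho$ and $U(u)=V(e^u)-nu$, which is convex. Absorbing the normalization into $V$, the two densities become $g(u)=e^{-U(u)}$ and $g(u-\varepsilon)$. Then $Z=U(u)-U(u-\varepsilon)$, and this vanishes at $u=0$.

Let $B(u)=\int_{u-\varepsilon}^ug$. We have $D=B(0)$ and $\nu_+((u,\infty))=B(u)/B(0)$ for $u\ge0$. Since $U$ lies below its chord on $[u-\varepsilon,u]$, for $u>0$,

$$B(u)\ge\varepsilon\,\frac{g(u-\varepsilon)-g(u)}{Z}=-\frac{\varepsilon B'(u)}{Z}.$$

Write $\tau(u)=Z/a$. It is locally Lipschitz, and equation A.4 gives $\tau'\ge1+\tau$ almost everywhere. Hence

$$-(\log B)'\le n\tau\le\frac{n\tau\tau'}{1+\tau}=n\,[\tau-\log(1+\tau)]'.$$

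Integration yields $B(u)/B(0)\ge[(1+\tau)e^{-\tau}]^n$, which is the domination claimed. Equation A.6 follows from equation A.5. ∎

The variables $X_n$ decrease stochastically with $n$. Expanding $EX_n^k=k\int_0^\infty\tau^{k-1}(1+\tau)^ne^{-n\tau}d\tau$ gives

$$EX_2=\frac54,\qquad EX_3^2=\frac{106}{81},\qquad EX_3^4=\frac{1160}{243},\qquad EX_4^2=\frac{231}{256}. \tag{A.7}$$

**A.4 Proof of Theorem 1.** For part (a), it suffices to treat one ray.

*The first response, $n\le3$.* The function $\varphi_0(z)=2\cosh z-2$ is increasing and convex as a function of $z^2$, and $EX_n^2>1$. Jensen's inequality gives $E\varphi_0(aX_n)>\varphi_0(a)$. Since $\varphi_x\uparrow\varphi_0$ as $x\downarrow0$, the same inequality holds for $\varphi_x$ when $x$ is below a threshold depending only on $r$. Now apply equations A.6 and A.2.

*Relative entropy, $n\le2$.* The function $\psi$ is convex and increasing on $[0,\infty)$, and $EX_n>1$. Hence $E\psi(aX_n)>\psi(a)$, and equations A.6 and A.1 apply.

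*Relative entropy, $n=3$ and $\varepsilon\le3/4$.* By the series in equation A.1, it is enough to show that

$$E\frac{X_3^2}{X_3^2+\kappa}>\frac1{1+\kappa}\qquad\text{for }\kappa=\frac{4\pi^2k^2}{a^2},\quad k\ge1.$$

Write $m_j=EX_3^j$. By the Cauchy–Schwarz inequality, the left side is at least $m_2^2/(m_4+\kappa m_2)$. This exceeds the right side when

$$\kappa>\frac{m_4-m_2^2}{m_2^2-m_2}=\frac{20084}{2650}=7.57\ldots$$

Since $a\le9/4$, we have $\kappa\ge64\pi^2/81=7.79\ldots$, as required.

*Relative entropy, $n=3$ and $\varepsilon>3/4$.* We may assume $K_{up}<\infty$. In any dimension,

$$K_{up}=E_p[V(r\rho)-V(\rho)]-a,\qquad K_{down}=a-E_p[V(\rho)-V(\rho/r)]. \tag{A.8}$$

By equation A.3,

$$K_{up}-K_{down}=E_p[V(r\rho)-V(\rho/r)-2\varepsilon\rho V'(\rho)]. \tag{A.9}$$

Write $V(\rho)=V(0)+\int(\rho-b)_+\,\mu(db)$, with $\mu$ a nonzero positive measure on $[0,\infty)$. Holding $p$ fixed, we show that every $b$ contributes positively to equation A.9.

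Let $\theta=r-2\varepsilon$. Then $\theta>1/r$ and $\theta\ge2-2\log2>0.61$. The point $b=0$ contributes $(\theta-1/r)E_p\rho>0$. A point $b>0$ contributes a positive multiple of $\int_0^\infty k(t)t^2e^{-V(bt)}dt$, where

$$k(t)=\begin{cases}(rt-1)_+,&t\le1,\\ \theta t-1,&1<t\le r,\\ (\theta-1/r)t,&t>r.\end{cases}$$

If $\theta\ge1$, this integral is positive. Otherwise $k$ is negative only on $(1,1/\theta)$. Because $V$ is nondecreasing, the integral is then at least $e^{-V(b)}$ times

$$\int_{1/r}^1(rt-1)t^2dt+\int_1^{1/\theta}(\theta t-1)t^2dt=\frac{6\varepsilon+r^{-3}-\theta^{-3}}{12}.$$

This is positive because $6\varepsilon>4.5>0.61^{-3}$. Part (a) is proved.

*The reversal, $n\ge4$.* Take $V=(\rho-n)_+$, without rescaling. As $\varepsilon\to0$, the ratio $Z/\varepsilon$ tends to the score $W$, which equals $-n$ for $\rho<n$ and $\rho-n$ for $\rho>n$. Also $|Z|\le\varepsilon(\rho+n)$. Dominated convergence in $\Delta[\varphi]=E_p[(e^Z-1)\varphi(Z)]$ gives

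$$\varepsilon^{-3}\Delta[\psi]\to\tfrac16E_pW^3,\qquad\varepsilon^{-3}\Delta[\varphi_x]\to E_pW^3.$$

This is the familiar skewness term of information geometry (Amari, 2016). The second limit is uniform in $x$, because $\varphi_{1/2}\le\varphi_x\le\varphi_0$ and $\varphi_0-\varphi_{1/2}=O(z^4e^{|z|})$.

The density of $X_n$ is $n\tau(1+\tau)^{n-1}e^{-n\tau}$. Substituting $\rho=n(1+\tau)$ for $\rho>n$ therefore gives

$$\int_0^\infty W^3\rho^{n-1}e^{-V}d\rho=n^{n+2}\,(EX_n^2-1).$$

By equation A.7, this is negative for all $n\ge4$. Equations A.1 and A.2 now give part (b). ∎

**A.5 Proof of Theorem 2.** We begin with part (b). Convexity gives $V(r\rho)-V(\rho)\ge(r-1)\rho V'(\rho)$. By equations A.3 and A.8, $K_{up}\ge n(r-1-\varepsilon)$ and $K_{down}<n\varepsilon$. This proves inequality 3.2.

For $V=(\rho-n)_+$, the substitution used above gives

$$N:=\int_0^\infty\rho^{n-1}e^{-V}d\rho=n^nEX_n\ge n^n\sqrt{\pi/(2n)},$$

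because $(1+\tau)e^{-\tau}\ge e^{-\tau^2/2}$. Thus $\delta:=\Pr_p(\rho<n)=n^{n-1}/N\le\sqrt{2/(\pi n)}$, and equation A.3 gives $E_pV=n\delta$. We also have $V(\rho/r)\ge0$ and $V(r\rho)\le rV(\rho)+(r-1)n$. Hence

$$K_{down}\ge n(\varepsilon-\delta),\qquad K_{up}\le n[r-1-\varepsilon+(r-1)\delta]. \tag{A.10}$$

Letting $n\to\infty$ completes part (b).

For part (a), monotone convergence as $x\downarrow0$ gives

$$P_{up}/\eta\to M_{up}=\int q^2/p,\qquad P_{down}/\eta\to M_{down}=E_pe^{-Z}<r^n.$$

If $r\ge2$, then $f(s/r)^2\ge f(s/2)^2\ge f(0)f(s)$, so $M_{up}=\infty$. If $r<2$, log-concavity gives $f(s/r)^2\ge f(s)f((2/r-1)s)$, so

$$M_{up}\ge[r(2-r)]^{-n}.$$

Since $1-r^2(2-r)=(r-1)(r^2-r-1)$, this bound is at least $r^n$ exactly when $r\ge r_P$. Hence $M_{up}>M_{down}$ for $r\ge r_P$.

Now take $f_n$ and $r<r_P$. Checking $\rho\le n$ and $\rho>n$ separately gives $V(\rho)-2V(\rho/r)\le n-(2/r-1)\rho$. Using $n!\le n^{n+1/2}e^{1-n}$, we obtain

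$$M_{up}\le\frac{e^n(n-1)!}{N}[r(2-r)]^{-n}\le3\,[r(2-r)]^{-n}.$$

Jensen's inequality and equation A.10 give $M_{down}\ge e^{K_{down}}\ge r^ne^{-\sqrt n}$. Since $r^2(2-r)>1$, we have $M_{down}>M_{up}$ for large $n$. ∎

**A.6 Proof of Theorem 3.** Let $\varphi$ be $\psi$ or $\varphi_x$. We use the unnormalized density $p=\rho^{n-1}e^{-V}$ and minimize

$$J(V)=\Delta[\varphi]/D.$$

This ratio is unchanged by rescaling $\rho$ or adding a constant to $V$. If an admissible signal violates the strict inequality in question, one of its rays has $J\le0$. Assuming this, we show that $J$ has a minimizer with a single kink.

Write $\Delta[\varphi]=\int pF(L)$, where $L=q/p$ and $F(L)=(L-1)\varphi(\log L)$. For $\psi$, we have $F''=(L-1)/L^2$. For $\varphi_x$, equations 2.2 and A.2 show that $F''$ is a positive multiple of $(1+\eta L)^{-3}-(\eta+L)^{-3}$. In both cases, $F''$ has the sign of $L-1$.

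*Step 1: Straightening the potential.* Place the zero of $Z$ at $\rho=1$. Define $\tilde V$ to agree with $V$ on $[1/r,1]$, to be constant to the left, and to continue linearly to the right with slope $w=V'(1+)$. The zero of $Z$ and the value $D=\int_{1/r}^1p$ are unchanged. Also $w\ge a/(1-1/r)>n$. We claim that $J(\tilde V)\le J(V)$.

For $z\ge0$, put $H_+(z)=\int(q-e^zp)_+$ and $H_-(z)=\int(p-e^zq)_+$. Taylor's formula gives the standard representation (see Sason & Verdú, 2016)

$$\Delta[\varphi]=\int_1^\infty F''(\gamma)H_+(\log\gamma)\,d\gamma+\int_0^1F''(\gamma)\,\gamma H_-(-\log\gamma)\,d\gamma.$$

The second integral is finite because $H_-(z)=0$ for $z\ge a$. It suffices to show that $\tilde H_+\le H_+$ and $\tilde H_-\ge H_-$.

With $U$ as in lemma 2, let $I_h=\{U\le h\}=[\alpha(h),\beta(h)]$. Integrating over heights $h\ge\min U$,

$$H_+(z)=\int e^{-h}\,|(I_h+\varepsilon)\setminus I_{h+z}|\,dh=\int e^{-h}\min\{|I_h|,\,(\varepsilon-\beta(h+z)+\beta(h))_+\}\,dh,$$

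$$H_-(z)=\int e^{-h}\,|I_h\setminus(I_{h+z}+\varepsilon)|\,dh=\int e^{-h}\min\{|I_h|,\,(\varepsilon-\alpha(h)+\alpha(h+z))_+\}\,dh.$$

Let $h_0=U(0)=U(-\varepsilon)$. For $h\le h_0$, the intervals $I_h$ are the same for both potentials. For $h>h_0$, both have length at least $\varepsilon$, so each minimum equals its second entry. It therefore suffices to show that, at equal heights above $h_0$, the function $\tilde U$ is at least as steep as $U$ on the left and no steeper on the right.

On the left, $-n\le U'<0$ while $\tilde U'=-n$. On the right, let $\rho>1$ and $v=V'(\rho)\ge w$. The function $\Lambda(t)=t-n\log t$ increases for $t\ge n$. By convexity of $V$,

$$\Lambda(U'+n)-U=\rho v-V(\rho)-n\log v\ \ge\ \Lambda(v)-V(1)\ \ge\ \Lambda(w)-V(1).$$

Equality holds throughout for $\tilde V$. Thus $U'\ge\tilde U'$ at almost every common height, which proves the claim.

*Step 2: Existence of a minimizer.* Let $m=\inf J$, so that $-\varphi(a)\le m\le0$. By step 1, we can choose a minimizing sequence $V_k$ with $V_k=0$ on $[0,1/r]$, $V_k(1)=a$, and constant slope $w_k>n$ beyond 1.

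Suppose $w_k\to\infty$ along a subsequence. Then $Z_k(\rho)\to\infty$ for every $\rho>1$. The densities of $\nu_+$ are uniformly bounded near 1, because $q_k\le\rho^{n-1}$ and $D_k\ge e^{-a}\int_{1/r}^1\rho^{n-1}d\rho$. Equation A.5 then gives $\liminf J(V_k)\ge\varphi(\infty)-\varphi(a)>0$, a contradiction.

The slopes are therefore bounded, and a subsequence converges locally uniformly to a potential $V$ of the same form. The densities have uniform exponential tails, and $\varphi(Z_k)$ grows at most linearly, uniformly in $k$. Dominated convergence gives $J(V)=m$.

*Step 3: The minimizer has one kink.* The functional $\Delta[\varphi]-mD$ is nonnegative on potentials and vanishes at $V$. Let $\zeta$ be $V$ or $(\rho-b)_+$. The exponential tails permit differentiation under the integral, and $q\ne p$ almost everywhere. The derivative of the functional along $V+t\zeta$ at $t=0$ is thus $\int\zeta pG$, where

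$$G(\rho)=m\,\mathbf 1_{[1/r,1]}(\rho)-(F-LF')\big|_{L(\rho)}-F'\big|_{L(r\rho)}.$$

On $[1/r,1]$, we have $L(\rho)\le1\le L(r\rho)$. The first of these is nondecreasing in $\rho$ and the second is strictly increasing. By the sign of $F''$, the function $F-LF'$ increases below 1 and $F'$ increases strictly above 1. Hence $G$, restricted to $[1/r,1]$, is continuous and strictly decreasing.

Put $\Psi(b)=\int(\rho-b)_+pG\,d\rho$. It is continuously differentiable on $(0,\infty)$, with $\Psi''=pG$ inside $(1/r,1)$. Adding $t(\rho-b)_+$ to $V$ is allowed for $t\ge0$, so $\Psi\ge0$.

Write $V=\int(\rho-b)_+\,\mu(db)$, with $\mu$ supported in $[1/r,1]$. The perturbation $\zeta=V$ is allowed with either sign, so $\int\Psi\,d\mu=0$. Therefore $\Psi=\Psi'=0$ on the support of $\mu$.

Suppose this support contains $b_1<b_2$. If $G(b_2)<0$, then $\Psi$ is negative just to the left of $b_2$, which is impossible. If $G(b_2)\ge0$, then $G>0$ on $(b_1,b_2)$, so $\Psi'(b_2)>\Psi'(b_1)$, which is also impossible.

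Thus $V=w(\rho-b)_+$ for a single $b>0$. After rescaling, this is the potential of $f_{n,c}$ with $c=wb$, and it has $J=m\le0$. The converse is immediate, since $f_{n,c}$ is admissible. ∎
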